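# The Representational Cost of a Generic Deep ReLU Network, at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The representational cost of a function is the least squared weight norm with which a ReLU network of unbounded width can realize it. Ongie, Willett, Soudry and Srebro characterized this cost for one hidden layer. Their characterization implies that a generic finite network, once rescaled, is its own cheapest representation. We prove the corresponding statement for deep networks, up to constant factors, and find how the cost changes with depth.

Let $f$ be computed by a randomly initialized network with $L$ hidden layers whose width and input dimension equal $d$. With high probability, the cost of $f$ using $k$ hidden layers is at least $e^{cd}$ for every $k<L$, and is of order $k\,d^{L/(k+1)}$ for every $k\ge L$. The same holds throughout a spectral-norm ball around the initialization, and for Gaussian perturbations of arbitrary networks under mild regularity conditions. In particular, the exponential growth of path norms and Frobenius norm products with depth is a property of the function, although its Lipschitz constant is bounded. The proof is a shrinkage argument along a random walk through infinitely separated scales.

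## 1 Introduction

When a network is wide enough to fit any data, weight decay acts as a penalty on functions. Each function is charged the least squared norm among all networks that compute it, and this *representational cost* is the inductive bias of the learning rule.

For one hidden layer the cost is understood. Following the univariate analysis of Savarese et al. (2019), Ongie et al. (2020) expressed it through the Radon transform. Two consequences of their formula are our starting point. First, a finite network whose units have distinct hyperplanes cannot be rewritten more cheaply than by rescaling its units, even with infinitely many new ones. Its weight norm can therefore be read off from the function. Second, some finite networks with two hidden layers have infinite cost with one. Ongie et al. proposed studying depth through its effect on this cost.

For deep networks, even the first of these statements has no known counterpart. A randomly initialized network with $L$ hidden layers of width $d$ has Lipschitz constant bounded independently of $d$, while the product of its Frobenius norms is of order $d^{L/2}$. The gap is due to cancellation between paths. One might hope that a wider or deeper network could exploit this cancellation and compute the same function with much smaller weights.

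We show that it cannot. Write $\overline R_k(f)$ for the cost of $f$ using $k$ hidden layers. For a generic network with $L$ hidden layers, whose width and input dimension are $d$, we prove
$$
\overline R_k(f)\ge e^{cd}\quad(k<L),\qquad\qquad \overline R_k(f)\asymp k\,d^{L/(k+1)}\quad(k\ge L),\tag{1}
$$
with constants independent of $d$ and $k$. This has the following consequences.

- After its layers are rescaled, a generic deep network is within a constant factor of the cheapest network of the same depth, of any width, that computes the same function. (Section 5.1)
- Removing one layer raises the cost from polynomial to exponential in $d$. This holds at every depth and for typical networks. (Section 5.2)
- Adding layers helps, up to a constant factor, only by spreading the same product of norms over more factors. (Section 5.2)
- Norm-based capacity measures are of order at least $d^{L/2}$ for every representation of $f$ of bounded depth. (Section 5.3)

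### 1.1 Related work

Function spaces for deep norm-bounded networks have been developed by E and Wojtowytsch (2020), Nakhleh and Nowak (2026), and Ongie and Parhi (2026). The cost itself has been analyzed for linear networks (Dai et al., 2021), and for univariate ReLU networks, where depth changes the variation norm by at most a factor of two (Nakhleh and Nowak, 2026). Jacot (2023) bounds deep costs from below using the Jacobian. The gradients of the functions considered here are bounded, so such bounds do not detect the exponent $L$ in (1).

Parkinson et al. (2024) prove an exponential separation in norm between one and two hidden layers. At larger depths, Telgarsky (2016) and Safran (2026) prove exponential separations in the number of units for specially constructed targets. Safran's theorem, which separates adjacent depths, is the closest precedent for the first half of (1). Our competitors have unrestricted width, and our targets are random. Identifiability theorems (Phuong and Lampert, 2020; Rolnick and Kording, 2020) recover generic weights from the bent hypersurfaces on which a network is not differentiable. They do not compare a network with arbitrary competitors of infinite width.

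We use several existing tools. Lexicographic derivatives are due to Nesterov (2005). Our corners are the abs-normal form of Griewank (2013) at a point where the kinks are linearly independent. The compactness argument in Lemma 2 follows E and Wojtowytsch (2020). The overall strategy is modeled on the shrinkage of Boolean formulas under random restrictions (Subbotovskaya, 1961).

## 2 Infinite Width Deep ReLU Networks

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. A network with $k$ hidden layers of arbitrary finite widths computes
$$
g_\theta(x)=U_{k+1}\big[\cdots[U_1x+c_1]_+\cdots\big]_++c_{k+1}\in\mathbb R .
$$
Biases are unregularized. Set
$$
C(\theta)=\tfrac12\sum_{\ell}\|U_\ell\|_F^2,\qquad \Pi(\theta)=\prod_\ell\|U_\ell\|_F .
$$
As in Ongie et al. (2020), infinite width enters through a limit:
$$
\overline R_k(f)=\lim_{\varepsilon\to0}\ \inf\big\{C(\theta):\ |g_\theta(x)-f(x)|\le\varepsilon\ \text{ for all }\|x\|\le1/\varepsilon\big\}.\tag{2}
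$$
Define $\overline\Pi_k(f)$ in the same way, with $\Pi$ in place of $C$. Layers can be rescaled by positive factors with product one, after adjusting the biases. The arithmetic-geometric mean inequality therefore gives
$$
\overline R_k(f)=\tfrac{k+1}{2}\,\overline\Pi_k(f)^{2/(k+1)}.\tag{3}
$$

### 2.1 Simplification via trees

Our lower bounds hold for a more permissive model. A *tree of height $0$* is an affine function $w^\top x+b$, and its weight is $\|w\|$. A *tree of height at most $k$* is a finite expression
$$
h=w^\top x+b+\sum_i c_i[g_i]_+,\qquad\text{with weight}\quad P(h)=\|w\|+\sum_i|c_i|\,P(g_i),\tag{4}
$$
where the $g_i$ are trees of height at most $k-1$. Every feedforward network, including one with skip connections, unfolds into a tree whose weight is its path norm.

Define $\overline P_k(f)$ as in (2), using trees of height at most $k$ and their weights. We also need a local version. For $F$ defined near the origin of $\mathbb R^N$, let $P_k^0(F)$ be the infimum of all $P$ such that, on some closed ball about the origin, $F$ is a uniform limit of trees of height at most $k$ and weight at most $P$.

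**Lemma 1.** *We have $\overline P_k(f)\le\overline\Pi_k(f)$. If $F(u)=f(x_*+Qu)$, then $P_k^0(F)\le\|Q\|\,\overline P_k(f)$.*

The proof is in Appendix A.

## 3 Lexicographic Derivatives

We probe a function along a sequence of steps, each infinitely shorter than the one before. Fix vectors $v_j^+,v_j^-\in\mathbb R^N$ for $1\le j\le N$. Given signs $s\in\{\pm\}^N$, abbreviate $v_j=v_j^{s_j}$.

Let $g'(x;v)$ denote the one-sided directional derivative. Whenever the derivatives exist, put
$$
g^{(0)}=g'(0;\cdot),\qquad g^{(j)}=(g^{(j-1)})'(v_j;\cdot),\qquad \lambda_0(g)=g(0),\qquad \lambda_j(g)=g^{(j-1)}(v_j).
$$
The number $\lambda_j(g)$ is linear in $g$ and depends only on $s_1,\dots,s_j$. If $g$ is continuous and piecewise linear, then for all small $\varepsilon>0$,
$$
g(\varepsilon v_1+\varepsilon^2v_2+\dots+\varepsilon^Nv_N)=\sum_{j=0}^N\lambda_j(g)\,\varepsilon^j.\tag{5}
$$

Let $\tau(g)$ be the first index $j\ge0$ with $\lambda_j(g)\neq0$, or $\infty$ if there is none. A ReLU with input $g$ is undecided before this time and permanently on or off afterwards. Define
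$$
q_j(g)=\begin{cases}1/2&j<\tau(g),\\ \mathbf 1\{\lambda_{\tau(g)}(g)>0\}&j\ge\tau(g).\end{cases}
$$
The chain rule for directional derivatives gives
$$
\lambda_j([g]_+)=q_j(g)\,\lambda_j(g).\tag{6}
$$

For a tree (4), define its *gradient at time $j$* recursively by
$$
\nabla_jh=w+\sum_ic_i\,q_j(g_i)\,\nabla_jg_i,\qquad \Delta_jh=\nabla_jh-\nabla_{j-1}h .
$$
These vectors depend on the tree and on $s_1,\dots,s_j$. By (6) and induction on the height,
$$
\|\nabla_jh\|\le P(h)\quad(j\ge0),\qquad\qquad \lambda_j(h)=\langle\nabla_jh,v_j\rangle\quad(j\ge1).\tag{7}
$$

Lexicographic derivatives are not continuous under uniform limits. The next lemma, proved in Appendix A, nevertheless lets us work with finite trees.

**Lemma 2.** *If $P>P_k^0(F)$, there is a finite tree $h$ of height at most $k$ and weight at most $P$ such that $\lambda_j(h)=\lambda_j(F)$ for all $j$ and all $s$.*

## 4 Representational Cost of Generic Networks

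Our targets are networks of width and input dimension $d$:
$$
z^1=W_1x+b_1,\qquad z^{\ell}=W_\ell[z^{\ell-1}]_++b_\ell\quad(2\le\ell\le L),\qquad f=a^\top[z^L]_++b_{L+1}.\tag{8}
$$
Some nondegeneracy is necessary, since a network with a dead layer computes a constant.

**Definition 1.** The network (8) is *$(B,\xi)$-regular* if $\|a\|\le B$, all $\|W_\ell\|\le B$, and there is one input $x_0$ at which, for every $\ell$:

- $\|z^\ell(x_0)\|\le B\sqrt d$;
- at least $d/B$ entries of $z^\ell(x_0)$ are positive;
- at most $d/(16BL)$ entries of $z^\ell(x_0)$ lie in $[-\xi,\xi]$.

**Theorem 1.** *Fix $L\ge1$, $B\ge1$ and $\xi,\nu>0$. There are $c>0$ and $d_0$ such that the following holds for $d\ge d_0$. Let $\widehat W_1,\dots,\widehat W_L,\widehat a$ have independent Gaussian entries with arbitrary means and variance $\nu^2/d$. With probability at least $1-e^{-d}$, every $(B,\xi)$-regular network with $\|a-\widehat a\|\le c$ and all $\|W_\ell-\widehat W_\ell\|\le c$ computes a function $f$ with the following properties.*

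*(i) For $1\le k<L$, both $\overline P_k(f)$ and $\overline R_k(f)$ are at least $e^{cd}$.*

*(ii) For every $k\ge L$,*
$$
\Big(\frac{c\sqrt d}{k}\Big)^{L}\le\overline P_k(f)\le\overline\Pi_k(f)\le B^{L+1}d^{L/2},
$$
$$
c\,k\,d^{L/(k+1)}\le\overline R_k(f)\le B^2\,k\,d^{L/(k+1)} .
$$

The lower bounds come from the behavior of $f$ near one point, at which many units of every layer vanish together.

**Definition 2.** Partition $\{1,\dots,N\}$ into consecutive blocks $I_1,\dots,I_L$. Let $M\in\mathbb R^{N\times N}$ satisfy $M_{ij}=0$ unless $i$ lies in a later block than $j$. Then $t=u+M[t]_+$ determines $t$ from $u$. A *corner* is a function that near the origin has the form
$$
F(u)=b+w_0^\top u+\sum_{j=1}^N\alpha_j[t_j]_+ .
$$
Its *amplitude* is $A=\sum_{j\in I_L}|\alpha_j|$.

Write $w_{>\ell}$ for the restriction of $w$ to $I_{\ell+1}\cup\dots\cup I_L$, and define $w_{\ge\ell}$ similarly. The corner is *$(n,\gamma,K)$-spread* if $\|e_j-Me_j\|\le K$ for all $j$ and, for every $\ell<L$ and $w\in\mathbb R^N$,
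$$
|(M^\top w)_j|\ge\gamma\,\|w_{>\ell}\|\quad\text{for at least $n$ indices } j\in I_\ell .\tag{9}
$$

**Theorem 2.** *Let $F$ be an $(n,\gamma,K)$-spread corner with $L$ blocks and amplitude $A$.*

*(a) For every $k\ge1$,*
$$
P_k^0(F)\ge\frac{A}{6k}\Big(\frac{n\gamma}{6kK}\Big)^{L-1}.
$$

*(b) For $k<L$,*
$$
P_k^0(F)\ge 2^{n-1}A\,\big(L(1+2K/\gamma)\big)^{1-L}.
$$

Theorem 2 is deterministic. It is proved in Appendices B and C, and the following example shows the mechanism.

**Example 1.** Let $F(u,y)=\big[y+\sum_{j=1}^n m_j[u_j]_+\big]_+$ with $|m_j|=n^{-1/2}$. This function is $\sqrt2$-Lipschitz. Walk along the surface on which the outer ReLU vanishes. At step $j$, move in one of the directions $(e_j,-m_j)$ and $(-e_j,0)$, chosen at random.

A unit of a competing tree can contribute to the outer kink at the end of the walk only if its input stays zero throughout. The two possible directions at step $j$ are not opposite, so the gradient of this input must turn by about $n^{-1/2}$ on average to remain orthogonal to the step. The total turning is of order $\sqrt n$.

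Each turn requires a lower unit to switch at that moment, and the input of that unit must itself have stayed zero until then. In a deeper corner the same reasoning applies to the lower unit, and the factors $\sqrt n$ multiply.

It remains to show that generic networks contain large corners. We do this in Appendix D, and deduce Theorem 1 in Appendix E.

**Proposition 1.** *Under the hypotheses of Theorem 1, there are positive constants $\delta,\kappa,K,\Gamma$, depending only on $L,B,\xi,\nu$, for which the following holds with probability at least $1-e^{-d}$. For each network covered by that theorem, there are $x_*$ and $Q$ with $\|Q\|\le\Gamma$ such that $f(x_*+Qu)$ is a $(\lceil\delta d\rceil,\kappa/\sqrt d,K)$-spread corner with $L$ blocks and amplitude at least $\delta\kappa\sqrt d$.*

A corner may have any linear part, so the lower bounds hold for $f-v^\top x$, uniformly in $v$. They therefore persist if competitors are given the unregularized linear unit of Ongie et al. (2020). Indeed, along a convergent sequence of bounded cost the coefficient of that unit stays bounded, and one can pass to a subsequence on which it converges.

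## 5 Consequences, Applications and Discussion

### 5.1 Random and nearly random networks

The standard initialization of He et al. (2015) has independent $\mathcal N(0,2/d)$ weights and zero biases.

**Corollary 1.** *For each $L$ there is $c>0$ with the following property. With probability tending to one as $d\to\infty$, the bounds (1) hold simultaneously for all networks whose weights are within spectral distance $c$ of this initialization and whose hidden bias vectors have norm at most $c\sqrt d$.*

After rescaling, the initialized network has cost $(1+o(1))(L+1)\,d^{L/(L+1)}$. This is optimal up to a constant factor. Since the corollary is uniform over a ball, it also covers any training procedure that stays in that ball. For weights far from initialization, Theorem 1 applies after a Gaussian perturbation of arbitrarily small constant spectral norm, provided the perturbed network is regular.

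### 5.2 Depth separation

The functions in Corollary 1 have $O(d^2)$ parameters and cost $o(d)$ at their own depth. With one layer fewer their cost is at least $e^{cd}$, whatever the width. To our knowledge, this is the first exponential separation in norm beyond one versus two hidden layers for targets of polynomial size and norm.

Extra layers behave differently. The upper bound for $k>L$ is obtained by appending identity layers of width one and rescaling. By Theorem 1, no other use of the extra layers improves $\overline R_k$ by more than a constant factor. In particular, $\min_k\overline R_k(f)\asymp\log d$. For every fixed $k\ge L$, the depth of the target can be recovered from its cost:
$$
L=\frac{2\log\overline\Pi_k(f)}{\log d}+o(1).
$$

### 5.3 Generalization implications

The width-independent generalization bounds of Neyshabur et al. (2015) and Golowich et al. (2018) scale with the path norm or the product of Frobenius norms. These bounds concern the function, so they may be evaluated at its most favorable representation.

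Theorem 1 shows that for generic networks, optimizing over all representations of a fixed depth gains only a constant factor. The squared capacity remains of order $d^L$, which exceeds the number of parameters once $L\ge3$. A sharper norm-based analysis must use special structure in the trained weights, use more information about the data, or replace the function by an approximation.

### 5.4 Limitations

Like the characterization of Ongie et al., our results concern exact representation in the sense of (2). We do not bound the cost at a prescribed accuracy. At inverse-polynomial accuracy, superpolynomial lower bounds against three or more hidden layers face the circuit-complexity barriers of Vardi and Shamir (2020).

We also do not give a formula for the deep cost of an arbitrary function, and our constants depend on $L$. It remains open whether the factor $k^{-L}$ in the path norm bound can be removed. This factor affects $\overline R_k$ only by a constant.

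# Appendices

## A Infinite-width nets and finite trees

**Proof of Lemma 1.** Unfold a network into a tree, and let $\pi^\ell$ be the vector of tree weights of the preactivations in layer $\ell$. Then $\|\pi^1\|=\|U_1\|_F$ and $\pi^{\ell+1}=|U_{\ell+1}|\pi^\ell$, with absolute values taken entrywise. Hence $\|\pi^{\ell+1}\|\le\|U_{\ell+1}\|_F\|\pi^\ell\|$, and the output has weight at most $\Pi(\theta)$.

Substituting $x=x_*+Qu$ replaces each vector $w$ in a tree by $Q^\top w$ and otherwise changes only biases. This gives the second claim. ∎

**Proof of Lemma 2.** We may assume $P=1$ and $F(0)=0$. Let $\Omega$ be a closed ball about the origin, of radius $r$, on which $F$ is a uniform limit of trees of height at most $k$ and weight at most $1$.

Let $\mathcal K_k$ be the closure in $C(\Omega)$ of the set of such trees that also satisfy $|g(0)|\le r$. Its elements are $1$-Lipschitz, so it is compact, and $F\in\mathcal K_k$. Let $\Lambda(g)$ be the finite vector of all $\lambda_j(g)$, over all $j$ and $s$.

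We show by induction on $k$ that each $g\in\mathcal K_k$ has all iterated directional derivatives, and that $\Lambda(g)=\Lambda(h)$ for a finite tree $h$ of height at most $k$ and weight at most $1$. The case $k=0$ is clear.

Consider a tree (4) of weight at most $1$. Absorb constant subtrees into $b$, and rescale the others so that $P(g_i)=1$. If $g_i(0)<-r$, then $[g_i]_+=0$ on $\Omega$. If $g_i(0)>r$, lowering its bias until $g_i(0)=r$ changes $[g_i]_+$ by a constant on $\Omega$. We may therefore assume that all $g_i\in\mathcal K_{k-1}$.

By weak-* compactness of bounded sets of signed measures on $\mathcal K_{k-1}$, each $g\in\mathcal K_k$ can be written as
$$
g(u)=b+w^\top u+\int_{\mathcal K_{k-1}}[\phi(u)]_+\,d\mu(\phi),\qquad \|w\|+\|\mu\|_{TV}\le1 .
$$
By induction and the chain rule, the iterated directional derivatives of $[\phi]_+$ exist. They are $1$-Lipschitz, and they are Borel in $\phi$, being iterated pointwise limits of continuous functions of $\phi$. Repeated use of dominated convergence shows that the derivatives of $g$ exist and that
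$$
\Lambda(g)=\Lambda(b+w^\top u)+\int\Lambda([\phi]_+)\,d\mu(\phi).
$$

The mean of a bounded random vector in a finite-dimensional space lies in the convex hull of its range, with no closure needed. The integral therefore equals a finite sum $\sum_ic_i\Lambda([\phi_i]_+)$ with $\sum_i|c_i|\le\|\mu\|_{TV}$.

By induction, replace each $\phi_i$ by a finite tree $g_i$ with $\Lambda(g_i)=\Lambda(\phi_i)$. By (6), $\Lambda([g_i]_+)=\Lambda([\phi_i]_+)$. Thus $h=b+w^\top u+\sum_ic_i[g_i]_+$ has the required properties. ∎

## B Shrinkage and proof of Theorem 2(a)

From now on the signs $s_j$ are independent and uniform, and $\mathbb E_{j-1}$ denotes expectation conditional on $s_1,\dots,s_{j-1}$. Put
$$
\chi_j(w)=\langle w,v_j^++v_j^-\rangle .
$$
Given weights $\omega_j\ge0$, define an increasing sequence of norms
$$
|w|_j=\|w\|+\sum_{i\le j}\omega_i|\chi_i(w)|\qquad(0\le j\le N).
$$
For a tree $h$, let
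$$
Y(h)=\sum_{j=1}^N|\Delta_jh|_{j-1}.
$$
This is the total variation of the gradient, with later changes measured in larger norms.

**Lemma 3.** *Let $\vartheta=1/(6k)$, and suppose that*
$$
\omega_j\,|\langle w,v_j^\pm\rangle|\le\vartheta\,|w|_{j-1}\qquad\text{for all $j$ and $w$.}\tag{10}
$$
*Then $\mathbb E\,Y(h)\le e\,k\,P(h)$ for every tree $h$ of height at most $k$.*

**Proof.** Fix a tree $g$. Write $\tau=\tau(g)$ and $\bar\tau=\min(\tau,N)$. Split $Y(g)=Y'+Y''$, where $Y'$ collects the terms with $j\le\bar\tau$, and set $X=|\nabla_{\bar\tau}g|_{\bar\tau}$.

*Step 1: the effect of one ReLU.* From the definition of $q_j$,
$$
\Delta_j[g]_+=\begin{cases}\tfrac12\Delta_jg&j<\tau,\\[2pt] \tfrac12\Delta_jg\pm\tfrac12\nabla_jg&j=\tau,\\[2pt] \Delta_jg\ \text{ or }\ 0&j>\tau.\end{cases}
$$
Consequently,
$$
Y([g]_+)\le\tfrac12Y'+\tfrac12X+Y''.\tag{11}
$$

*Step 2: a bound on $X$.* By (10), $|w|_j\le(1+2\vartheta)|w|_{j-1}$. Hence
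$$
|\nabla_jg|_j\le|\nabla_{j-1}g|_{j-1}+\omega_j|\chi_j(\nabla_{j-1}g)|+(1+2\vartheta)|\Delta_jg|_{j-1}.
$$
Summing over $j\le\bar\tau$ and using $\|\nabla_0g\|\le P(g)$,
$$
X\le P(g)+\sum_{j\le\bar\tau}\omega_j|\chi_j(\nabla_{j-1}g)|+(1+2\vartheta)Y'.\tag{12}
$$

The vector $\nabla_{j-1}g$ and the event $\{j\le\bar\tau\}$ are determined by $s_1,\dots,s_{j-1}$. By (7),
$$
\chi_j(\nabla_{j-1}g)=2\,\mathbb E_{j-1}\langle\nabla_{j-1}g,v_j\rangle=2\,\mathbb E_{j-1}\big[\lambda_j(g)-\langle\Delta_jg,v_j\rangle\big].
$$
Among the indices $j\le\bar\tau$, only $j=\tau$ can have $\lambda_j(g)\ne0$. For that index, (7) and (10) give $\omega_j|\lambda_j(g)|\le\vartheta X$. Also, $\omega_j|\langle\Delta_jg,v_j\rangle|\le\vartheta|\Delta_jg|_{j-1}$. It follows that
$$
\mathbb E\sum_{j\le\bar\tau}\omega_j|\chi_j(\nabla_{j-1}g)|\le2\vartheta\,(\mathbb EX+\mathbb EY').
$$
Insert this into (12) and rearrange. Since $\vartheta\le1/4$,
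$$
\mathbb EX\le\frac{P(g)+(1+4\vartheta)\,\mathbb EY'}{1-2\vartheta}\le2P(g)+(1+12\vartheta)\,\mathbb EY'.
$$

*Step 3: induction on the height.* Together with (11), this gives
$$
\mathbb EY([g]_+)\le P(g)+(1+6\vartheta)\,\mathbb EY(g).
$$
Affine functions have $Y=0$, and a tree (4) satisfies $Y(h)\le\sum_i|c_i|Y([g_i]_+)$. By induction, a tree of height at most $k$ satisfies
$$
\mathbb EY(h)\le P(h)\sum_{r=0}^{k-1}(1+1/k)^r\le e\,k\,P(h).\qquad∎
$$

**The walk in a corner.** For a corner $F$, choose
$$
v_j^+=e_j-Me_j,\qquad v_j^-=-e_j .
$$
For $j\in I_\ell$, these vectors are supported on $I_\ell\cup\dots\cup I_L$ and have norm at most $K$. Moreover $\chi_j(w)=-(M^\top w)_j$.

At the point $u=\sum_j\varepsilon^jv_j$, the solution of $t=u+M[t]_+$ is $t_j=s_j\varepsilon^j$. By (5),
$$
\lambda_j(F)=\langle w_0,v_j\rangle+\alpha_j\mathbf 1\{s_j=+\}.
$$

Let $P>P^0_k(F)$, and let $h$ be the tree given by Lemma 2. For $j\in I_L$ we have $v_j^\pm=\pm e_j$. Hence $\mathbb E\lambda_j(h)=\alpha_j/2$ and $\mathbb E\langle\nabla_{j-1}h,v_j\rangle=0$. By (7), $\mathbb E\langle\Delta_jh,v_j\rangle=\alpha_j/2$, and so
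$$
\mathbb E\sum_{j\in I_L}\|(\Delta_jh)_{\ge L}\|\ge A/2.\tag{13}
$$

**Proof of Theorem 2(a).** Put $\rho=\vartheta n\gamma/K$, and take $\omega_j=\vartheta\rho^{\ell-1}/K$ for $j\in I_\ell$. We claim that
$$
|w|_{j-1}\ge\rho^{\ell-1}\|w_{\ge\ell}\|\qquad(j\in I_\ell).\tag{14}
$$
For $\ell=1$ this is immediate. For $\ell>1$, condition (9) gives
$$
|w|_{j-1}\ge\frac{\vartheta\rho^{\ell-2}}{K}\sum_{i\in I_{\ell-1}}|(M^\top w)_i|\ge\frac{\vartheta\rho^{\ell-2}}K\,n\gamma\,\|w_{\ge\ell}\|=\rho^{\ell-1}\|w_{\ge\ell}\| .
$$
Since $|\langle w,v_j^\pm\rangle|\le K\|w_{\ge\ell}\|$, inequality (14) implies (10). Lemma 3, (14) and (13) now give
$$
e\,k\,P\ge\mathbb EY(h)\ge\rho^{L-1}A/2 .
$$
As $2e<6$, the result follows. ∎

## C Proof of Theorem 2(b)

We use the same walk. Let $m_\ell=|I_1|+\dots+|I_{\ell-1}|$ be the time just before block $\ell$. For a tree $g$, define
$$
V_\ell(g)=\sum_{j>m_\ell}\|(\Delta_jg)_{\ge\ell}\|,\qquad G_\ell(g)=\mathbf 1\{\tau(g)>m_\ell\}\,\|(\nabla_{m_\ell}g)_{\ge\ell}\| .
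$$
If $m_\ell<\tau\le N$, then $\nabla_\tau g=\nabla_{m_\ell}g+\sum_{m_\ell<j\le\tau}\Delta_jg$. Combined with the formula for $\Delta_j[g]_+$ in Appendix B, this shows that in all cases
$$
V_\ell([g]_+)\le V_\ell(g)+\tfrac12G_\ell(g).\tag{15}
$$

Put $Z=1+2K/\gamma$. We claim that for $\ell<L$,
$$
\mathbb EG_{\ell+1}(g)\le2^{-n}P(g)+Z\,\mathbb EV_\ell(g).\tag{16}
$$
Condition on $s_1,\dots,s_{m_\ell}$, and let $w=\nabla_{m_\ell}g$. By (9), there are $n$ indices $j\in I_\ell$ for each of which at least one choice of $s_j$ gives
$$
|\langle w,v_j\rangle|\ge\tfrac\gamma2\|w_{>\ell}\|.\tag{17}
$$
The probability that (17) fails at all these indices is at most $2^{-n}$. On that event we use $G_{\ell+1}(g)\le P(g)$.

Otherwise, take $j\in I_\ell$ satisfying (17). If $\tau(g)\le m_{\ell+1}$, then $G_{\ell+1}(g)=0$. If $\tau(g)>m_{\ell+1}$, then $\langle\nabla_jg,v_j\rangle=0$, so
$$
\tfrac\gamma2\|w_{>\ell}\|\le|\langle w-\nabla_jg,v_j\rangle|\le K\,V_\ell(g).
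$$
Therefore $G_{\ell+1}(g)\le\|w_{>\ell}\|+V_\ell(g)\le Z\,V_\ell(g)$. This proves (16).

Let $\zeta_\ell$ be the least constant such that $\mathbb EV_\ell(g)\le\zeta_\ell P(g)$ for all trees of height at most $\ell-1$. Then $\zeta_1=0$. All proper subtrees of a tree of height at most $\ell$ have height at most $\ell-1$. Applying (15) with index $\ell+1$ at each of its levels, together with (16), gives
$$
\zeta_{\ell+1}\le\tfrac\ell2\,(2^{-n}+Z\zeta_\ell).
$$
By induction, $\zeta_\ell\le(LZ)^{\ell-1}2^{-n}$.

If $k<L$, the tree $h$ in (13) has height at most $L-1$. Hence
$$
A/2\le\mathbb EV_L(h)\le(LZ)^{L-1}2^{-n}P,
$$
which is the claimed bound. ∎

## D Corners of generic networks

Let $D_1,\dots,D_{L-1}$ be diagonal matrices with entries in $[0,1]$, and let $\beta=(\beta^1,\dots,\beta^L)$ with $\beta^\ell\in\mathbb R^d$. Define the backpropagated vectors
$$
p_L=\beta^L,\qquad p_\ell=\beta^\ell+D_\ell W_{\ell+1}^\top p_{\ell+1}.\tag{18}
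$$
Call $(\beta,D)$ *admissible, with exceptional sets $E_1,\dots,E_L$*, if:

- $|E_\ell|\le d/(4BL)$ and $\beta^\ell$ is supported on $E_\ell$, for every $\ell$;
- outside $E_\ell$, the diagonal entries of $D_\ell$ are $0$ or $1$, and at least $d/(2B)$ of them equal $1$, for every $\ell<L$.

**Lemma 4.** *There is $\Gamma=\Gamma(L,B,\nu)$ with the following property. For each $\delta\in(0,1)$ there are $\kappa,c>0$, depending only on $L,B,\nu,\delta$, such that with probability at least $1-e^{-d}$ the bounds below hold. They hold simultaneously for all admissible pairs and all weights with $\|W_\ell\|\le B$, $\|W_\ell-\widehat W_\ell\|\le c$ and $\|a-\widehat a\|\le c$.*

*(a) $\|W_1^\top p_1\|\ge\|\beta\|/\Gamma$.*

*(b) $\|(W_{\ell+1}^\top p_{\ell+1})_T\|\ge\kappa\,\|(\beta^{\ell+1},\dots,\beta^L)\|$ for every $\ell<L$ and every set $T$ of coordinates with $|T|\ge\max\{\delta d,\,2\sum_{i>\ell}|E_i|\}$.*

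*(c) $\|a_T\|\ge\kappa$ whenever $|T|\ge\delta d$.*

**Proof.** We take $c\le1$. We may then assume $\|\widehat W_\ell\|\le2B$ for all $\ell$, since otherwise no weights satisfy the hypotheses.

*A uniform small-ball estimate.* For arbitrary sets $E_\ell,O_\ell\subset\{1,\dots,d\}$, define subspaces
$$
S_L=\mathbb R^{E_L},\qquad S_\ell=\mathbb R^{E_\ell}+\operatorname{diag}(\mathbf 1_{O_\ell})\,\widehat W_{\ell+1}^\top S_{\ell+1}.
$$
The space $S_\ell$ is independent of $\widehat W_\ell$ and has dimension at most $\sum_{i\ge\ell}|E_i|$.

We claim that for some $\kappa_\delta\in(0,1)$, with probability at least $1-\frac12e^{-d}$, either some $\|\widehat W_\ell\|$ exceeds $2B$ or
$$
\|(\widehat W_\ell^\top p)_T\|\ge\kappa_\delta\|p\|\qquad\text{for all }p\in S_\ell\text{ and }|T|\ge\max\{\delta d,2\dim S_\ell\},\tag{19}
$$
for all $\ell$ and all choices of the sets, and also $\|\widehat a_T\|\ge\kappa_\delta$ for all $|T|\ge\delta d$.

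This is a standard net argument. Fix $\ell$ and the sets, condition on $S_\ell$, and put $m=|T|$. For a fixed unit vector $p$, the vector $(\widehat W_\ell^\top p)_T$ is Gaussian with covariance $(\nu^2/d)I_m$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. Bounding the density by its maximum gives
$$
\Pr\big(\|(\widehat W_\ell^\top p)_T\|\le r\big)\le\big(r\sqrt{e/\delta}\,/\nu\big)^m .
$$
The same bound holds for $\widehat a_T$.

The unit sphere of $S_\ell$ has a $\kappa_\delta$-net of size at most $(3/\kappa_\delta)^{m/2}$. If (19) fails and $\|\widehat W_\ell\|\le2B$, some point of the net has image of norm at most $(2B+1)\kappa_\delta$. This has probability at most $(C\sqrt{\kappa_\delta})^{m}$, where $C=C(B,\nu,\delta)$. There are at most $(L+1)2^{(2L+1)d}$ events to consider, and $m\ge\delta d$. A sufficiently small $\kappa_\delta$ proves the claim.

*The bounds for $\widehat W$.* Apply the claim with $\delta$ and with $1/(2B)$, and write $\kappa_0=\kappa_{1/(2B)}$. Take an admissible pair, and compute (18) with the matrices $\widehat W_\ell$. Let $O_\ell$ be the set of indices outside $E_\ell$ at which $D_\ell$ equals $1$.

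Then $p_\ell\in S_\ell$ and $\dim S_\ell\le d/(4B)$. The vectors $p_\ell$ and $\widehat W_{\ell+1}^\top p_{\ell+1}$ agree on $O_\ell$, which has at least $d/(2B)$ elements. By (19),
$$
\|p_\ell\|\ge\kappa_0\|p_{\ell+1}\|,\qquad\|\widehat W_1^\top p_1\|\ge\kappa_0\|p_1\| .
$$
Also $\|\beta^\ell\|\le\|p_\ell\|+2B\|p_{\ell+1}\|$, with $p_{L+1}=0$. Hence
$$
\|(\beta^\ell,\dots,\beta^L)\|\le3BL\,\kappa_0^{1-L}\|p_\ell\| .
$$
This gives (a) for $\widehat W$, with a constant independent of $\delta$. Combined with (19), it also gives (b). Part (c) is contained in the claim.

*Nearby weights.* For fixed $(\beta,D)$, replacing $\widehat W$ by $W$ changes $W_\ell^\top p_\ell$ by at most $C(L,B)\,c\,\|(\beta^\ell,\dots,\beta^L)\|$. For small $c$, all three bounds persist with a loss of a factor of two. ∎

**Proof of Proposition 1.** Let $\Gamma$ be as in Lemma 4, and put $\delta_0=1/(8BL)$. Choose $\eta>0$ and then $\delta>0$ such that
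$$
4B^{2L}\eta^2/\xi^2\le\delta_0/2,\qquad 8^L\delta\le\delta_0,\qquad 2\Gamma B\sqrt{8^L\delta}<\eta .
$$
Assume $d\ge1/\delta$, and work on the event of Lemma 4 for this $\delta$. Let $\mathcal U$ be the open ball of radius $\eta\sqrt d$ about $x_0$.

*Step 1: few units are unstable.* Call unit $i$ of layer $\ell$ *unstable at $x$* if $|z_i^\ell(x_0)|\le\xi$ or $|z_i^\ell(x)-z_i^\ell(x_0)|>\xi/2$. Each $z^\ell$ is $B^L$-Lipschitz. By regularity and the choice of $\eta$, at most $\delta_0d$ units per layer are unstable at any $x\in\mathcal U$. Every other unit has magnitude above $\xi/2$ and the same sign as at $x_0$.

*Step 2: small sets of preactivations can be prescribed.* Let $H$ contain at most $\delta_0d$ units per layer, and write $z_H$ for their preactivations. Given $x_1$ and $y\in\mathbb R^H$, put $r=2\Gamma\|z_H(x_1)-y\|$. We claim that if the closed ball of radius $r$ about $x_1$ lies in $\mathcal U$, then it contains a solution of $z_H(x)=y$.

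Replace the ReLU by the $C^1$ function $\sigma_\varepsilon$ that equals $(t+\varepsilon)^2/(4\varepsilon)$ on $[-\varepsilon,\varepsilon]$ and $[t]_+$ elsewhere. The resulting preactivations $\tilde z$ converge uniformly to $z$ as $\varepsilon\to0$. Let $x^\varepsilon$ minimize
$$
\|\tilde z_H(x)-y\|+\frac{\|x-x_1\|}{2\Gamma}.
$$
Comparison with $x=x_1$ gives $\|x^\varepsilon-x_1\|\le r+o(1)$, so $x^\varepsilon\in\mathcal U$ for small $\varepsilon$.

Suppose the first term is nonzero at $x^\varepsilon$. Its gradient there is $W_1^\top p_1$, where $\beta$ is the normalized residual and $D_\ell=\operatorname{diag}\sigma_\varepsilon'(\tilde z^\ell)$. Let $E_\ell$ consist of the units of layer $\ell$ that are unstable or belong to $H$. Then $|E_\ell|\le2\delta_0d$. For small $\varepsilon$, the entries of $D_\ell$ outside $E_\ell$ are $0$ or $1$, and at least $d/B-2\delta_0d\ge d/(2B)$ of them equal $1$. The pair is therefore admissible.

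By Lemma 4(a), the gradient has norm at least $1/\Gamma$. The second term is $1/(2\Gamma)$-Lipschitz, which contradicts minimality. Thus $\tilde z_H(x^\varepsilon)=y$, and a limit point of $x^\varepsilon$ proves the claim.

*Step 3: locating the corner.* Let $n=\lceil\delta d\rceil$. In layer $\ell$, let $I_\ell$ consist of the $2n\,8^{L-\ell}$ units with the smallest values of $|z_i^\ell(x_0)|$. Their union $I$ has size $N\le8^L\delta d$, and $\|z_I(x_0)\|\le B\sqrt N$. Step 2 gives $x_1\in\mathcal U$ with $z_I(x_1)=0$.

Let $H\supset I$ be the set of all units that vanish at $x_1$. They are unstable, so Step 2 applies to $H$. Prescribe the value $0$ on $I$ and a very small positive value on $H\setminus I$. This gives a point $x_*\in\mathcal U$ at which exactly the units of $I$ vanish.

*Step 4: local coordinates.* Near $x_*$, each ReLU outside $I$ acts as the identity or as zero. Put $t=z_I(x)$, and regard the outputs $[t]_+$ as additional inputs to later layers. Then $f$ is affine in $(x,[t]_+)$, and
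$$
t=J(x-x_*)+M[t]_+,
$$
where $M$ has the triangular form of Definition 2.

Let $D_\ell$ indicate the positive units at $x_*$. For $\beta$ supported on $I$, the chain rule gives
$$
J^\top\beta=W_1^\top p_1,\qquad (M^\top\beta)_{I_\ell}=(W_{\ell+1}^\top p_{\ell+1})_{I_\ell}\quad(\ell<L).\tag{20}
$$
The pair $(\beta,D)$ is admissible with $E_\ell=I_\ell$. By Lemma 4(a), $J$ has a right inverse $Q$ with $\|Q\|\le\Gamma$. At $x=x_*+Qu$ we have $t=u+M[t]_+$. Hence $F(u)=f(x_*+Qu)$ is a corner, and $\alpha_j=a_j$ for $j\in I_L$.

*Step 5: spread and amplitude.* By (18), $\|p_\ell\|\le LB^{L-1}\|\beta\|$. Then (20) gives $\|Me_j\|\le LB^L$, so we may take $K=1+LB^L$.

Fix $\ell<L$ and $\beta$. Let $T$ be the half of $I_\ell$ on which $|(M^\top\beta)_j|$ is smallest. We have $|T|\ge n$ and $|T|\ge2\sum_{i>\ell}|I_i|$. By (20) and Lemma 4(b),
$$
\|(M^\top\beta)_T\|\ge\kappa\|\beta_{>\ell}\| .
$$
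Every entry in the other half of $I_\ell$ therefore has magnitude at least $\kappa\|\beta_{>\ell}\|/\sqrt d$. This is (9) with $\gamma=\kappa/\sqrt d$.

The same argument, applied to $a$ on $I_L$ with Lemma 4(c), gives $A\ge n\kappa/\sqrt d\ge\delta\kappa\sqrt d$. ∎

## E Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Lemma 1, Proposition 1 and Theorem 2(a) give, for every $k\ge1$,
$$
\overline\Pi_k(f)\ge\overline P_k(f)\ge\frac1\Gamma\cdot\frac{\delta\kappa\sqrt d}{6k}\Big(\frac{\delta\kappa\sqrt d}{6kK}\Big)^{L-1}\ge\Big(\frac{c\sqrt d}{k}\Big)^L .
$$
The lower bound on $\overline R_k$ in (ii) follows from (3) and $k^{1/(k+1)}\le2$, after decreasing $c$.

For $k<L$, Theorem 2(b) gives $\overline P_k(f)\ge c'\,2^{\delta d}d^{-L/2}$, with $c'>0$ independent of $d$. Together with (3), this proves (i) for large $d$.

For the upper bounds, the given network has $\Pi\le B(B\sqrt d)^L$. If $k>L$, append $k-L$ layers of width one and weight one. On any fixed ball, $f=[f+b]_+-b$ for large $b$, so these layers change neither the function on that ball nor $\Pi$. Thus $\overline\Pi_k(f)\le B^{L+1}d^{L/2}$, and (3) gives the upper bound on $\overline R_k$. ∎

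**Proof of Corollary 1.** Take $x_0=(1,\dots,1)$, $B=4$, $\nu=\sqrt2$ and $\xi=1/(100L)$. With probability tending to one, the initialized weights have spectral norm at most $3$.

Given the previous layers, the entries of $z^\ell(x_0)$ are independent centered Gaussians. Their variance is $2$ for $\ell=1$ and $2\|[z^{\ell-1}(x_0)]_+\|^2/d$ for $\ell>1$. By induction and the law of large numbers, it converges to $2$ in probability. So, with probability tending to one, in every layer:

- $\|z^\ell(x_0)\|\le2\sqrt d$;
- at least $d/3$ entries exceed $\xi$;
- at most $d/(80L)$ entries lie in $[-2\xi,2\xi]$, since the limiting density is at most $1/\sqrt{4\pi}$.

Changing the weights by at most $c\le1$ in spectral norm, and the biases by at most $c\sqrt d$, moves $z^\ell(x_0)$ by at most $C_Lc\sqrt d$. At most $C_L^2c^2d/\xi^2$ entries then move by more than $\xi$. For small $c$, every such network is therefore $(4,\xi)$-regular, and Theorem 1 applies. ∎
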